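\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tb}{\tilde{\beta}}

\title{A short proof of posterior contraction in inverse problems\\ with partial observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the posterior contraction rates of Gugushvili, van der Vaart and Yan for linear inverse problems observed on a grid. It replaces the asymptotic evaluation of bias, variance and spread by one inequality for the weight that the posterior mean gives to the prior. The same inequality covers mildly and extremely ill-posed problems, polynomial and exponential priors, and every admissible scaling. It also yields the results on the coverage of credible balls, where the intermediate value theorem takes the place of a central limit theorem. The original assertion on coverage under undersmoothing needs an upper bound on the scaling, which we supply.
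\end{abstract}

\section{Introduction}
\label{sec:intro}

Much of the statistical theory of linear inverse problems concerns the recovery of a function $f$ from its image $Af$ under a compact operator, observed in white noise; see \cite{Cav} for a survey. For Gaussian priors in this model, Knapik, van der Vaart and van Zanten \cite{KVZ11,KVZ13} found the contraction rate of the posterior and the frequentist coverage of credible balls. Gugushvili, van der Vaart and Yan \cite{GVY} showed that the same rates hold when the data are only
\begin{equation}
\label{eq:model}
Y_i=Af(x_i)+\xi_i,\qquad x_i=i/n,\quad i=1,\dots,n,
\end{equation}
with independent standard normal errors $\xi_i$. Our aim is a simpler proof of their main result, the contraction theorem, in both its mildly and its extremely ill-posed form \cite[Theorems 3.1 and 3.3]{GVY}.

The proof in \cite{GVY} splits the posterior risk into five terms. In the mildly ill-posed case, the bounds for three of them come from \cite{KVZ11}, where they rest on lemmas giving the exact order of multiparameter series. The extremely ill-posed case uses four other lemmas, adapted from \cite{KVZ13}. These calculations involve the root of a transcendental equation and the asymptotics of integrals such as $\int_1^K e^{ax^s}x^b\,dx$; for white noise they are carried out in \cite{ASZ}. The approach through regularization theory \cite{AM,Mat} treats the bias in a unified way, by link conditions and index functions, and leaves the posterior spread to be evaluated in each example. Discrete observations have also been studied by more general methods, based on a modulus of continuity \cite{KS} or on smoothness scales and interpolation \cite[Chapter 8]{Yan}, \cite[Appendix G]{KSV}.

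Our proof uses one inequality. If $w_k$ is the weight of the prior mean in the $k$th coordinate of the posterior mean, then
\[
w_k\lesssim 1\wedge (k/N)^u
\]
for a suitable cut-off $N$ and exponent $u$. Lowering the exponent in two ways gives the two terms of the rate. Only this upper bound is needed, so $N$ does not have to be the index at which data and prior balance. In an extremely ill-posed problem we place $N$ a constant factor below that index, and the inequality then holds for every $u$. Such problems thereby reduce to the same polynomial computation as the mildly ill-posed ones. None of the lemmas mentioned above is used, and the only series to be estimated are of the form $\sum k^{-a}$.

Several ingredients are borrowed. The sequence model and the bound on the aliasing error are from \cite{GVY}. The use of Markov's inequality, the cut-off in the mildly ill-posed case, and the comparison of bias with credible radius are from \cite{KVZ11,KVZ13}. That the spread dominates the variance was pointed out in \cite{LLM}. Lowering an exponent to bound a bias is the usual qualification argument for Tikhonov regularization, see \cite{AM}, and a conservative logarithmic cut-off is familiar from deconvolution \cite{Fan}. What we add is the reduction of all cases to the one-sided condition of Lemma~\ref{lem:risk}, and a derivation of the coverage results from it without a central limit theorem. No result from the cited papers is assumed.

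Section~\ref{sec:model} sets up the model and states the lemma. The theorems are formulated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:aux} contains a lemma that is needed only for credible sets.

\subsection{Notation}
We write $a\lesssim b$ if $a\le Cb$ for all large $n$. The constant $C$ may depend on the fixed parameters of the problem, including the radius of a Sobolev ball, but not on $n$, on the coordinate $k$, or on the point of that ball. Further, $a\asymp b$ means $a\lesssim b\lesssim a$, and $a_n\ll b_n$ means $a_n/b_n\to0$. Functions are identified with their coefficient sequences, $\|\cdot\|$ is the $\ell^2$-norm, and sequences are multiplied coordinatewise, so that $\|wf\|^2=\sum_k w_k^2f_k^2$.

\section{Sequence model}
\label{sec:model}

\subsection{Singular value decomposition}

Let $A:H_1\to H_2$ be an injective compact operator between Hilbert spaces of functions on $[0,1]$. Its singular value decomposition reads $A\varphi_k=a_k\psi_k$, where $a_k>0$, $\{\varphi_k\}_{k\ge1}$ is an orthonormal basis of $H_1$, and $\{\psi_k\}_{k\ge1}$ is orthonormal in $H_2$. The Sobolev space $S^\beta$ consists of the $f=\sum_kf_k\varphi_k$ with $\|f\|_\beta^2:=\sum_kk^{2\beta}f_k^2<\infty$. As in \cite{GVY}, the point values of $Af$ are those of the series $\sum_ka_kf_k\psi_k$.

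\begin{defn}
Let $p>0$ and $s\ge1$. We speak of a \emph{mildly ill-posed} problem when $a_k\asymp k^{-p}$, and of an \emph{extremely ill-posed} one when $a_k\asymp e^{-pk^s}$.
\end{defn}

Throughout, the true parameter $f_0$ lies in $S^\beta$, where $\beta>0$ and, in the mildly ill-posed case, $\beta+p>1/2$. Taking $q=p$ in that case and $q=1$ in the other, we always have
\begin{equation}
\label{eq:q}
a_k\lesssim k^{-q},\qquad \beta+q>1/2.
\end{equation}

\subsection{Equivalent formulation}

Put $\langle g,h\rangle_d:=n^{-1}\sum_{i=1}^ng(x_i)h(x_i)$. The following is contained in the standing assumption of \cite{GVY} on the basis, and is in force from now on.

\begin{ass}
\label{ass:orth}
There is a constant $M$ such that, for every $n$:
\begin{enumerate}[(i.)]
\item $\psi_1,\dots,\psi_{n-1}$ are orthonormal for $\langle\cdot,\cdot\rangle_d$;
\item for $k<n$ and $l\ge1$, at most one of the numbers $\langle\psi_j,\psi_k\rangle_d$ with $ln\le j<(l+1)n$ is nonzero, and its modulus is at most $M$.
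\end{enumerate}
\end{ass}

\begin{exa}[heat equation]
Here $\psi_k(x)=\sqrt2\sin(k\pi x)$. As a function of $i$, the product $\psi_j(i/n)\psi_k(i/n)$ is even, has period $2n$, and vanishes at $0$ and $n$. We may therefore average over a full period:
\[
\langle\psi_j,\psi_k\rangle_d
=\frac1{2n}\sum_{i=1}^{2n}\Big(\cos\frac{(j-k)\pi i}{n}-\cos\frac{(j+k)\pi i}{n}\Big)
=\mathbf 1_{\{2n\,\mid\, j-k\}}-\mathbf 1_{\{2n\,\mid\, j+k\}}.
\]
Thus Assumption~\ref{ass:orth} holds with $M=1$.
\end{exa}

For $k<n$ let $U_k:=n^{-1}\sum_iY_i\psi_k(x_i)$, and write $U^n=(U_k)_{k<n}$. If \eqref{eq:model} holds with $f=f_0$, then by (i.)
\[
U_k=a_kf_{0,k}+\frac{e_k}{\sqrt n},\qquad e_k:=\zeta_k+\sqrt nR_k,\qquad
R_k:=\sum_{j\ge n}a_jf_{0,j}\langle\psi_j,\psi_k\rangle_d,
\]
where the $\zeta_k:=n^{-1/2}\sum_i\xi_i\psi_k(x_i)$ are independent and standard normal. We count the aliasing error $R_k$ as part of the noise. By the Cauchy--Schwarz inequality, (ii.) and \eqref{eq:q},
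\begin{equation}
\label{eq:alias}
\max_{k<n}nR_k^2\lesssim n\|f_0\|_\beta^2\sum_{l\ge1}(ln)^{-2(\beta+q)}\to0,
\qquad\text{so that}\quad \E_{f_0}e_k^2\lesssim1,
\end{equation}
uniformly over balls in $S^\beta$.

Under the prior, the $f_k$ with $k<n$ are independent $\mathcal N(0,\lambda_k)$ variables, and $f_k=0$ for $k\ge n$. There is no aliasing on the support of this prior. Normal conjugacy therefore gives the posterior $\Pi_n(\cdot\,|\,U^n)=\bigotimes_k\mathcal N(\hat f_k,\sigma_k^2)$, where, for $k<n$,
\[
\hat f_k=(1-w_k)\frac{U_k}{a_k},\qquad \sigma_k^2=\lambda_kw_k,\qquad w_k:=\frac1{1+na_k^2\lambda_k}.
\]
For $k\ge n$ we have $\hat f_k=\sigma_k=0$, and we set $w_k=1$ and $e_k=\zeta_k=0$. Since $(1-w_k)/(na_k^2)=\sigma_k^2$,
\begin{equation}
\label{eq:error}
\hat f-f_0=-wf_0+\tau e,\qquad \tau_k:=\sigma_k\sqrt{1-w_k}\le\sigma_k.
\end{equation}
All the contraction rates will be read off from the next lemma.

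\begin{lem}
\label{lem:risk}
Fix $\alpha>0$ and $u\ge1+2\alpha$, and put $\tb:=\beta\wedge u$. Suppose that $\rho_n>0$ and $N=N_n\to\infty$ satisfy
\begin{equation}
\label{eq:cond}
\lambda_k\lesssim\rho_n^2k^{-1-2\alpha}\quad(k\ge1),\qquad\qquad
na_k^2\lambda_k\gtrsim(N/k)^u\quad(k\le N).
\end{equation}
Let $\varepsilon_n\asymp N^{-\tb}\vee\rho_nN^{-\alpha}$. Then, for every $K>0$ and $M_n\to\infty$,
\begin{equation}
\label{eq:contract}
\sup_{\|f_0\|_\beta\le K}\E_{f_0}\Pi_n\big(f:\|f-f_0\|\ge M_n\varepsilon_n\,\big|\,U^n\big)\to0.
\end{equation}
\end{lem}

\section{Main results}
\label{sec:main}

\subsection{Contraction rates}

The two theorems below are Theorems 3.1 and 3.3 of \cite{GVY}, with no additional hypothesis.

\begin{thm}[Posterior contraction: mildly ill-posed problem]
\label{thm:mild}
Let $a_k\asymp k^{-p}$ and $\lambda_k=\rho_n^2k^{-1-2\alpha}$, where $p,\alpha,\beta,\rho_n>0$, $\beta+p>1/2$ and $n\rho_n^2\to\infty$. Then \eqref{eq:contract} holds for every $K>0$ and $M_n\to\infty$, with
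\[
\varepsilon_n=(n\rho_n^2)^{-\left(\frac{\beta}{2\alpha+2p+1}\wedge1\right)}\vee\rho_n(n\rho_n^2)^{-\frac{\alpha}{2\alpha+2p+1}}.
\]
This rate satisfies:
\begin{enumerate}[(i.)]
\item $\varepsilon_n=n^{-(\alpha\wedge\beta)/(2\alpha+2p+1)}$ when $\rho_n=1$;
\item $\varepsilon_n\asymp n^{-\beta/(2\beta+2p+1)}$ when $\beta\le2\alpha+2p+1$ and $\rho_n\asymp n^{(\alpha-\beta)/(2\beta+2p+1)}$;
\item $\varepsilon_n\gg n^{-\beta/(2\beta+2p+1)}$ when $\beta>2\alpha+2p+1$, whatever the scaling.
\end{enumerate}
\end{thm}

\begin{thm}[Posterior contraction: extremely ill-posed problem]
\label{thm:extreme}
Let $a_k\asymp e^{-pk^s}$ and $\lambda_k=\rho_n^2k^{-1-2\alpha}$, where $s\ge1$, $p,\alpha,\beta,\rho_n>0$ and $n\rho_n^2\to\infty$. Then \eqref{eq:contract} holds for every $K>0$ and $M_n\to\infty$, with
\[
\varepsilon_n=\big(\log(n\rho_n^2)\big)^{-\beta/s}\vee\rho_n\big(\log(n\rho_n^2)\big)^{-\alpha/s}.
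\]
This rate satisfies:
\begin{enumerate}[(i.)]
\item $\varepsilon_n\asymp(\log n)^{-(\alpha\wedge\beta)/s}$ when $\rho_n=1$;
\item $\varepsilon_n\asymp(\log n)^{-\beta/s}$ when $n^{-1/2+\delta}\lesssim\rho_n\lesssim(\log n)^{(\alpha-\beta)/s}$ for some $\delta>0$.
\end{enumerate}
For the prior with $\lambda_k=e^{-\alpha k^s}$, \eqref{eq:contract} holds with $\varepsilon_n=(\log n)^{-\beta/s}$.
\end{thm}

\begin{rem}
The law of the errors enters the proofs only through $\E_{f_0}e_k^2\lesssim1$. Both theorems thus remain true for the same Gaussian posterior if the actual errors are merely centred and uncorrelated, with bounded variances. The proof of Theorem~\ref{thm:extreme} also applies without change to $0<s<1$.
\end{rem}

\subsection{Credible sets}

Fix $\gamma\in(0,1)$, and let $r_n$ be the radius for which the ball around $\hat f$ has posterior mass $1-\gamma$. It is the $(1-\gamma)$-quantile of $\|\sigma\zeta\|$. The coverage of this ball is
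\[
C_n(f_0):=\mathbb P_{f_0}\big(\|\hat f-f_0\|\le r_n\big).
\]
The next two theorems are Theorems 3.4 and 3.5 of \cite{GVY}, corrected as explained in Remark~\ref{rem:correction}.

\begin{thm}[Credible sets: mildly ill-posed problem]
\label{thm:cmild}
In the setting of Theorem~\ref{thm:mild}, put $\tb=\beta\wedge(2\alpha+2p+1)$ and $\bar\rho_n:=n^{(\alpha-\tb)/(2\tb+2p+1)}$.
\begin{enumerate}[(i.)]
\item If $\bar\rho_n\ll\rho_n\ll n^{\alpha+p}$, then $C_n\to1$ uniformly on the unit ball of $S^\beta$.
\item If $\rho_n\asymp\bar\rho_n$, then for each $c\in[0,1)$ there is a bounded sequence $f_0^n$ in $S^\beta$ with $C_n(f_0^n)\to c$. If in addition $\beta<2\alpha+2p+1$, then $C_n(f_0)\to1$ for each fixed $f_0\in S^\beta$.
\item If $\rho_n\ll\bar\rho_n$, then $C_n(f_0^n)\to0$ for some bounded sequence $f_0^n$ in $S^\beta$.
\end{enumerate}
\end{thm}

\begin{thm}[Credible sets: extremely ill-posed problem]
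\label{thm:cextreme}
In the setting of Theorem~\ref{thm:extreme}, put $\bar\rho_n:=(\log n)^{(\alpha-\beta)/s}$. Parts (i.)--(iii.) refer to $\lambda_k=\rho_n^2k^{-1-2\alpha}$.
\begin{enumerate}[(i.)]
\item If $\rho_n\gg\bar\rho_n$ and $\log(n\rho_n^2)\ll n^s$, then $C_n\to1$ uniformly on the unit ball of $S^\beta$.
\item If $\rho_n\asymp\bar\rho_n$, then $C_n\to1$ pointwise on $S^\beta$, and uniformly on a sufficiently small ball around $0$ in $S^\beta$.
\item If $\rho_n\lesssim\bar\rho_n$, then $C_n(f_0^n)\to0$ for some bounded sequence $f_0^n$ in $S^\beta$.
\item If $\lambda_k=e^{-\alpha k^s}$, then $C_n(f_0)\to0$ for each $f_0\in S^\beta$ with $|f_{0,k}|\gtrsim e^{-ck^s/2}$ for some $c<\alpha$.
\end{enumerate}
\end{thm}

\begin{rem}
\label{rem:correction}
In \cite{GVY}, parts (i.) are stated with no upper bound on $\rho_n$, but some bound is necessary. Indeed, fix $n\ge2$ and $f_0=0$, and let the scaling tend to infinity. Then $\sigma_k$ and $\tau_k$ both tend to $1/(\sqrt na_k)$ for $k<n$, so the coverage tends to $1-\gamma$. Hence $C_n(0)\to1-\gamma$ if $\rho_n$ grows fast enough. Our upper bounds hold whenever $\varepsilon_n$ is bounded. We have also read the expressions $(\log n)^{(\alpha-\beta)/2}$ and $e^{-\alpha^s}$ in \cite[Theorem 3.5]{GVY} as misprints for $(\log n)^{(\alpha-\beta)/s}$ and $e^{-\alpha k^s}$.
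\end{rem}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:risk}}

By \eqref{eq:error} and \eqref{eq:alias},
\[
\E_{f_0}\int\|f-f_0\|^2\,d\Pi_n(f\,|\,U^n)=\E_{f_0}\|\tau e-wf_0\|^2+\|\sigma\|^2\lesssim\|wf_0\|^2+\|\sigma\|^2 .
\]
In view of Markov's inequality, it is enough to bound the last two terms by a multiple of $\varepsilon_n^2$. From \eqref{eq:cond} and $w_k\le1$ we obtain, for $k<n$,
\begin{equation}
\label{eq:key}
w_k\lesssim\Big(\frac{k}{k\vee N}\Big)^u .
\end{equation}
The fraction is at most $1$, so we may lower the exponent. Lowering it to $1+2\alpha$ gives
\begin{equation}
\label{eq:spread}
\sigma_k^2\lesssim\rho_n^2(k\vee N)^{-1-2\alpha},\qquad\text{whence}\quad\|\sigma\|^2\lesssim\rho_n^2N^{-2\alpha}.
\end{equation}
If $N\le n$, then \eqref{eq:key} also holds for $k\ge n$, where both sides equal $1$. Lowering the exponent to $\tb$ gives
\begin{equation}
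\label{eq:bias}
\|wf_0\|^2\lesssim\sum_k(k/N)^{2\tb}f_{0,k}^2\le N^{-2\tb}\|f_0\|_\beta^2 .
\end{equation}
If $N>n$, the trivial bound $\|wf_0\|\le K$ suffices, because \eqref{eq:cond} with $k=1$ shows that $\rho_n^2N^{-2\alpha}\gtrsim N^{u-2\alpha}/n\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:mild}}
\label{sec:pmild}

Take $u=2\alpha+2p+1$ and $N=(n\rho_n^2)^{1/u}$. Then $na_k^2\lambda_k\asymp(N/k)^u$ for all $k$, and Lemma~\ref{lem:risk} gives the stated rate.

Part (i.) is the case $N=n^{1/u}$. For the other parts, write the rate as $\varepsilon_n=N^{-\tb}\vee n^{-1/2}N^{p+1/2}$. The first term decreases in $N$, the second increases, and they meet at $N=n^{1/(2\tb+2p+1)}$. Hence $\varepsilon_n\ge n^{-\tb/(2\tb+2p+1)}$, which gives (iii.), where $\tb<\beta$. In (ii.), $\tb=\beta$ and $N$ is of the order of the meeting point. \qed

\subsection{Proof of Theorem~\ref{thm:extreme}}
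\label{sec:pextreme}

Take $u=1+2\alpha+\beta$, so that $\tb=\beta$, and define $N$ by $e^{4pN^s}=n\rho_n^2$. For $k\le N$,
\[
na_k^2\lambda_k\gtrsim e^{2pN^s}k^{-1-2\alpha}\gtrsim(N/k)^u,
\]
and Lemma~\ref{lem:risk} gives the stated rate. Parts (i.) and (ii.) follow because there $\log(n\rho_n^2)\asymp\log n$.

If $\lambda_k=e^{-\alpha k^s}$, define $N$ by $e^{(\alpha+2p)N^s}=\sqrt n$. Then $\lambda_k\lesssim k^{-1-2\beta}$ for all $k$, and $na_k^2\lambda_k\gtrsim\sqrt n\gtrsim N^{1+2\beta}$ for $k\le N$. The lemma, with $(\rho_n,\alpha,u)$ replaced by $(1,\beta,1+2\beta)$, gives the rate $N^{-\beta}\asymp(\log n)^{-\beta/s}$. \qed

\subsection{Proof of Theorems~\ref{thm:cmild} and \ref{thm:cextreme}}

Consider first the polynomial priors, with $u$ and $N$ as in Sections~\ref{sec:pmild} and \ref{sec:pextreme}. In all parts of both theorems the conditions on $\rho_n$ imply $N\ll n$. Moreover, $na_k^2\lambda_k\lesssim1$ for $k\ge2N$; in the extremely ill-posed case this holds because $k^s\ge2N^s$. So $w_k\gtrsim1$ for such $k$, and Lemma~\ref{lem:cover} applies. It remains to compare $\|wf_0\|$ with $v_n:=\rho_nN^{-\alpha}$.

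The relations $\rho_n\gg\bar\rho_n$, $\rho_n\asymp\bar\rho_n$ and $\rho_n\lesssim\bar\rho_n$ imply the same relations between $v_n$ and $N^{-\tb}$. Indeed, in the mildly ill-posed case $v_nN^{\tb}=(\rho_n/\bar\rho_n)^{(2\tb+2p+1)/u}$. In the other case $v_nN^{\tb}\asymp\rho_n(\log(n\rho_n^2))^{(\beta-\alpha)/s}$. This is of the order $\rho_n/\bar\rho_n$ when $n^{-1/4}\le\rho_n\le n$, while both quantities tend to $0$ below that range and to $\infty$ above it.

\emph{Coverage $1$.} The uniform assertions now follow from \eqref{eq:bias}. For a fixed $f_0\in S^\beta$ and $\beta<u$, inequality \eqref{eq:key} and dominated convergence give
\[
N^{2\beta}\|wf_0\|^2\lesssim\sum_k\Big(\frac k{k\vee N}\Big)^{2(u-\beta)}k^{2\beta}f_{0,k}^2\to0,
\]
which proves the pointwise assertions.

\emph{Coverage $0$.} Suppose $\rho_n\lesssim\bar\rho_n$. Let $f_0^n=Lk^{-\beta}\varphi_k$, with $k=\lceil2N\rceil$ if $\beta\le u$, and $k=1$ if $\beta>u$. The latter happens only in the mildly ill-posed case, where $w_1\asymp N^{-u}$. Then $\|f_0^n\|_\beta=L$ and $\|wf_0^n\|/L\gtrsim N^{-\tb}\gtrsim v_n$, with constants that do not depend on $L$. Thus $C_n(f_0^n)\to0$ if $L$ is large enough.

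\emph{Coverage $c\in(0,1)$.} For this sequence, $C_n(f_0^n)<c<C_n(0)$ for large $n$, since $C_n(0)\to1$ by Lemma~\ref{lem:cover}. Under the parameter $tf_0^n$, the error \eqref{eq:error} equals $tb+\tau\zeta$ for a nonrandom vector $b$. Its norm is continuous in $t$ and, as $\tau_1>0$, has no atoms. Hence $t\mapsto C_n(tf_0^n)$ is continuous, and $C_n(t_nf_0^n)=c$ for some $t_n\in[0,1]$.

\emph{The exponential prior.} By Markov's inequality and \eqref{eq:alias}, $r_n\le\|\sigma\|/\sqrt\gamma$ and $\|\tau e\|=O_P(\|\sigma\|)$. By \eqref{eq:error} it is therefore enough to show that $\|wf_0\|\gg\|\sigma\|$. We may assume $c>0$. Choose $c'\in(c,\alpha)$ and put $m=\alpha+2p$. For $k<n$ we have $w_k\lesssim1\wedge(e^{mk^s}/n)\le(e^{mk^s}/n)^{c'/m}$, so
\[
\|\sigma\|^2\lesssim n^{-c'/m}\sum_ke^{-(\alpha-c')k^s}\lesssim n^{-c'/m}.
\]
On the other hand, $w_k\gtrsim1$ at $k=\lceil(m^{-1}\log n)^{1/s}\rceil$. This coordinate alone gives $\|wf_0\|^2\gtrsim e^{-ck^s}=n^{-c/m+o(1)}\gg n^{-c'/m}$. \qed

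\section{Auxiliary lemma}
\label{sec:aux}

\begin{lem}
\label{lem:cover}
In the setting of Lemma~\ref{lem:risk}, suppose that $\lambda_k=\rho_n^2k^{-1-2\alpha}$, that $N\ll n$, and that $w_k\gtrsim1$ for $k\ge2N$. Put $v_n=\rho_nN^{-\alpha}$. There are constants $c_0,c_1>0$ such that, for every bounded sequence $f_0^n$ in $S^\beta$:
\begin{enumerate}[(i.)]
\item $C_n(f_0^n)\to1$ if $\|wf_0^n\|\le c_0v_n$ for all large $n$;
\item $C_n(f_0^n)\to0$ if $\|wf_0^n\|\ge c_1v_n$ for all large $n$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:spread}, $\|\tau\|\le\|\sigma\|\lesssim v_n$. Since $3N<n$ for large $n$,
\[
\|\sigma\|^2-\|\tau\|^2=\sum_{k<n}\lambda_kw_k^2\gtrsim\sum_{2N\le k\le3N}\lambda_k\gtrsim v_n^2 .
\]
We can therefore choose $c_0,c_1>0$ such that, for large $n$,
\begin{equation}
\label{eq:gap}
\|\sigma\|-\|\tau\|\ge2c_0v_n,\qquad \|\sigma\|+\|\tau\|\le c_1v_n/2 .
\end{equation}
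Again by \eqref{eq:spread}, the variances of $\|\sigma\zeta\|^2$ and $\|\tau\zeta\|^2$ are at most $2\|\sigma\|^2\max_k\sigma_k^2\lesssim v_n^4/N$. Chebyshev's inequality yields $r_n=\|\sigma\|+o(v_n)$ and $\|\tau\zeta\|=\|\tau\|+o_P(v_n)$. By \eqref{eq:alias}, $\|\tau(e-\zeta)\|=o(v_n)$. The triangle inequality in \eqref{eq:error} now gives
\[
\Big|\,\|\hat f-f_0^n\|-\|wf_0^n\|\,\Big|\le\|\tau\|+o_P(v_n).
\]
Together with \eqref{eq:gap}, this shows that $\|\hat f-f_0^n\|-r_n$ is at most $-c_0v_n+o_P(v_n)$ in case (i.), and at least $c_1v_n/2+o_P(v_n)$ in case (ii.).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Cav}
L.~Cavalier, Nonparametric statistical inverse problems, Inverse Problems 24~(3) (2008) 034004.

\bibitem{KVZ11}
B.~T. Knapik, A.~W. van~der Vaart, J.~H. van Zanten, Bayesian inverse problems with Gaussian priors, Ann. Statist. 39~(5) (2011) 2626--2657.

\bibitem{KVZ13}
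B.~T. Knapik, A.~W. van~der Vaart, J.~H. van Zanten, Bayesian recovery of the initial condition for the heat equation, Comm. Statist. Theory Methods 42~(7) (2013) 1294--1313.

\bibitem{GVY}
S.~Gugushvili, A.~W. van~der Vaart, D.~Yan, Bayesian inverse problems with partial observations, arXiv:1802.08993 (2018).

\bibitem{ASZ}
S.~Agapiou, A.~M. Stuart, Y.-X. Zhang, Bayesian posterior contraction rates for linear severely ill-posed inverse problems, arXiv:1210.1563 (2012).

\bibitem{AM}
S.~Agapiou, P.~Math\'e, Preconditioning the prior to overcome saturation in Bayesian inverse problems, arXiv:1409.6496 (2014).

\bibitem{Mat}
P.~Math\'e, Bayesian inverse problems with non-commuting operators, arXiv:1801.09540 (2018).

\bibitem{KS}
B.~Knapik, J.-B. Salomond, A general approach to posterior contraction in nonparametric inverse problems, Bernoulli 24~(3) (2018) 2091--2121.

\bibitem{Yan}
D.~Yan, Bayesian Inference for Gaussian Models: Inverse Problems and Evolution Equations, Ph.D. thesis, Leiden University, 2020.

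\bibitem{KSV}
G.~Koers, B.~Szab\'o, A.~W. van~der Vaart, Linear methods for non-linear inverse problems, arXiv:2411.19797 (2024).

\bibitem{LLM}
K.~Lin, S.~Lu, P.~Math\'e, Oracle-type posterior contraction rates in Bayesian inverse problems, Inverse Probl. Imaging 9~(3) (2015) 895--915.

\bibitem{Fan}
J.~Fan, On the optimal rates of convergence for nonparametric deconvolution problems, Ann. Statist. 19~(3) (1991) 1257--1272.

\end{thebibliography}

\end{document}
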